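\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=.9in]{geometry}

\begin{document}

\title{{\Large\bf A short proof of the properties of Hou's social welfare function}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hou (2024) introduced the DSR-scoring method, a social welfare function on a finite set of alternatives. He proved that it satisfies weak and strong Pareto, the Condorcet winner and loser principles, strong Gehrlein-stability, non-dictatorship (on the full domain, with at least two voters), and independence of irrelevant alternatives (on domains where the majority relation is an ordering). We replace his case analyses by one termwise inequality, which shows that an alternative outscores every alternative it covers in the sense of McKelvey. The proof allows individual indifference, majority ties, and any tie value in $[0,1]$. We also answer Hou's open question in the negative: for every $m\geq 7$, some tournament on $m$ alternatives has a DSR winner that is not a Copeland winner.

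{\em Keywords}: Social welfare function, DSR-scoring method, covering relation, dominating set, tournament
\end{abstract}

\section{Introduction}

By Arrow's theorem (Arrow, 1963), a social welfare function for three or more alternatives has to give up one of a few natural requirements, so a new proposal is judged by the properties that it keeps. Hou (2024) proposed the \textbf{dominating-set-relaxed scoring method (DSR-scoring method)}, which awards points through certain ordered partitions built from the majority relation. His main results, Theorems 3 and 4 of that paper, give the properties of the method.

The only proof of these theorems known to us is Hou's. It compares scores in five separate case analyses, for transitive inputs, Pareto dominance, Condorcet winners, Condorcet losers and dominating sets. Each analysis follows two alternatives through the blocks of the various partitions. Our proof has three steps.
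\begin{itemize}
\item The score of $x$ is written as a single sum whose index set does not depend on $x$.
\item If $x$ covers $y$, each term for $x$ is at least the corresponding term for $y$, and one term is larger.
\item Pareto dominance, dominating sets and strict preference in an ordering all give instances of covering, so no further score has to be computed.
\end{itemize}

The ingredients have well-known sources. Covering entered voting theory with Fishburn (1977) and Miller (1980), and the version for relations with ties that we use is that of McKelvey (1986); Duggan (2013) compares the variants. The fact that Pareto dominance implies covering is standard, and Brandt et al.\ (2016) study this connection in depth. Moulin (1986) shows that Copeland winners are uncovered by observing that the Copeland score increases under covering. The closest work is Hou's own. His Proposition 5 is our Lemma 1 for tournaments, and the general lemma is implicit in his proof of weak Pareto, which also finds the strict gain in the partition attached to the dominated alternative. What we add is the single sum, which removes the cases from that argument, and the reduction of the other four case analyses to the same lemma. We use Hou's definitions but none of his results.

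Section 2 fixes the notation and Section 3 defines the method. Section 4 proves the two main theorems. Section 5, which is not needed for them, treats the uncovered set and Hou's question about the Copeland method. Section 6 concludes.

\section{Notation and preliminaries}

We use the following \textit{notation}.
\begin{itemize}
\item[-] $X$ is a finite set of $m\geq2$ \textbf{alternatives}, and there are $n\geq2$ \textbf{voters}.
\item[-] In a \textbf{complete relation} on $X$, any two distinct alternatives satisfy exactly one of $x\succ y$ ($x$ beats $y$), $y\succ x$, and $x\sim y$ (they tie). We write $x\succeq y$ if $y$ does not beat $x$; in particular, $x\succeq x$. The relation is an \textbf{ordering} if $\succeq$ is transitive, and a \textbf{tournament} if there are no ties.
\item[-] A \textbf{profile} gives each voter $k$ an ordering $\succeq_k$. The margin $g(x,y)$ is the number of voters with $x\succ_k y$ minus the number with $y\succ_k x$. In the \textbf{majority relation}, $x$ beats $y$ iff $g(x,y)>0$.
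\item[-] A \textbf{social welfare function (SWF)} assigns an ordering to each profile in its domain. The domain is \textbf{full} if it consists of all profiles, or of all profiles of linear orderings.
\item[-] A nonempty set $A\subseteq X$ is \textbf{dominating} if each of its members beats each member of $X\setminus A$. We call $x$ a \textbf{Condorcet winner} if $\{x\}$ is dominating, and a \textbf{Condorcet loser} if $X\setminus\{x\}$ is dominating.
\item[-] Alternative $x$ \textbf{covers} $y$ if $x\succ y$ and, for every $w\in X$,
$$y\succ w\ \rightarrow\ x\succ w\qquad\mbox{and}\qquad y\succeq w\ \rightarrow\ x\succeq w.\eqno(1)$$
\end{itemize}

The Arrovian \textit{conditions} on a SWF are as follows.
\begin{itemize}
\item[-] \textbf{Weak Pareto (WP)}: $x$ is ranked above $y$ whenever $x\succ_k y$ for all $k$.
\item[-] \textbf{Strong Pareto (SP)}: $x$ is ranked above $y$ whenever $x\succeq_k y$ for all $k$ and $x\succ_k y$ for some $k$.
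\item[-] \textbf{Non-dictatorship (ND)}: no voter has all her strict preferences adopted at every profile.
\item[-] \textbf{Independence of irrelevant alternatives (IIA)}: two profiles in the domain that agree on $\{x,y\}$ yield social orderings that agree on $\{x,y\}$.
\end{itemize}

\section{The DSR-scoring method}

\subsection{Alternative-specific partitions}

The input of the method is a complete relation on $X$. Each alternative $z$ splits $X$ into
$$X_z^{\succeq}=\{w\mid w\succeq z\}\qquad\mbox{and}\qquad X_z^{\prec}=\{w\mid z\succ w\}.$$
Hou attaches an ordered partition to $z$ in the following four situations (Definition 4 and Section 4.1 of his paper). The scores depend only on whether one of them occurs.

\medskip
\textbf{Definition 1} Let $D$ be the set of alternatives $z$ that satisfy at least one of the following conditions. (In Hou's terms, $X$ is \textbf{$z$-divisible}.)
\begin{itemize}
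\item[k1:] $X_z^{\prec}=\emptyset$, and some alternative beats $z$.
\item[k2:] $X_z^{\prec}\neq\emptyset$, and each member of $X_z^{\succeq}$ beats or ties each member of $X_z^{\prec}$.
\item[k3:] $X_z^{\prec}\neq\emptyset$, and each member of $X_z^{\succeq}$ beats some member of $X_z^{\prec}$.
\item[k4:] $X_z^{\prec}\neq\emptyset$, some alternative beats $z$, and some member of $X_z^{\succeq}\setminus\{z\}$ beats all of $X_z^{\prec}$.
\end{itemize}

\subsection{Scoring function and complexity}

Fix a tie value $\alpha\in[0,1]$; Hou's default is $\alpha=\frac12$. Let $\mu(x,w)$ be $1$ if $x\succ w$, $\alpha$ if $x$ and $w$ are distinct and tie, and $0$ otherwise.

\medskip
\textbf{Definition 2} (Hou, 2024, expressions (6) and (7)) The \textbf{DSR-score} of $x$ is $\psi(x)=\sum_{z\in X}score_z(x)$, where\footnote{Under k1, Hou leaves $x=z$ out of the first case. This makes no difference, since the first case then gives $\mu(z,z)=0$.}
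$$score_z(x)=\begin{cases}\mu(x,z)+\sum_{w\in X_z^{\prec}}\mu(x,w),&\mbox{if $z\in D$ and $x\succeq z$,}\\ 0,&\mbox{otherwise.}\end{cases}$$
The method ranks the alternatives by decreasing score, and its \textbf{winners} are those of highest score. It becomes a SWF when it is applied to the majority relation of a profile.

\medskip
Let $\delta(\cdot)$ be $1$ or $0$ according as its argument is true or false. Expanding Definition 2 gives
$$\psi(x)=\sum_{(z,w)\in E}\delta(x\succeq z)\,\mu(x,w),\qquad E=\{(z,w)\in D\times X\mid w=z\mbox{ or }z\succ w\}.\eqno(2)$$
The index set $E$ is the same for every $x$.

Testing whether $z\in D$ takes $O(m^2)$ steps, and $|E|\leq m^2$, so all scores are obtained from the input relation in $O(m^3)$ steps. The definitions make no use of the names of voters or alternatives, so the method is anonymous and neutral.

\section{Properties of the method}

All score comparisons in this section come from the following lemma.

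\medskip
\textbf{Lemma 1} For any complete relation, if $x$ covers $y$, then $y\in D$ and $\psi(x)>\psi(y)$.

\textbf{Proof} Since $x$ beats $y$ and all of $X_y^{\prec}$, either k1 or k4 holds for $y$. Thus $y\in D$ and $(y,y)\in E$. By (1), we have $\delta(x\succeq z)\geq\delta(y\succeq z)$ for all $z$, and $\mu(x,w)\geq\mu(y,w)$ for all $w$ (at $w=x$ both sides are $0$). So each term of (2) is at least as large for $x$ as for $y$. The term indexed by $(y,y)$ is $1$ for $x$ and $0$ for $y$. Q.E.D.

\medskip
\textbf{Corollary 1} If the input is an ordering, then the method returns that ordering.

\textbf{Proof} If $x\succ y$, then $y\succeq w$ implies $x\succ w$, so $x$ covers $y$ and $\psi(x)>\psi(y)$. If $x\sim y$, then exchanging $x$ and $y$ leaves the input unchanged, so $\psi(x)=\psi(y)$ by neutrality. Q.E.D.

\subsection{The method as a SWF}

The next two theorems are Theorems 3 and 4 of Hou (2024), including their extension to all tie values (his Remark 2).

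\medskip
\textbf{Theorem 1} For every $\alpha\in[0,1]$, the DSR-scoring method satisfies
\begin{itemize}
\item[(1)] WP;
\item[(2)] SP;
\item[(3)] ND, on a full domain;
\item[(4)] IIA, on any domain in which the majority relation of every profile is an ordering.
\end{itemize}

\textbf{Proof} (1), (2) Suppose that $x\succeq_k y$ for all $k$, strictly for some $k$. Then $g(x,y)>0$. For any $w$, a voter with $y\succ_k w$ has $x\succ_k w$, and a voter with $w\succ_k x$ has $w\succ_k y$, so $g(x,w)\geq g(y,w)$. Hence $x$ covers $y$, and Lemma 1 gives SP, which implies WP.

(3) Let any one voter report a linear ordering and all others its reverse. The majority relation is total indifference if $n=2$, and the reversed ordering if $n>2$. By Corollary 1 this is also the social ordering, so that voter is not a dictator.

(4) By Corollary 1, the social preference on $\{x,y\}$ is given by the sign of $g(x,y)$, which depends only on the voters' preferences on $\{x,y\}$. Q.E.D.

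\medskip
\textbf{Theorem 2} For every $\alpha\in[0,1]$ and every complete relation, in particular for every majority relation, the following hold.
\begin{itemize}
\item[(1)] \textbf{(Condorcet winner principle)} A Condorcet winner has a higher score than every other alternative.
\item[(2)] \textbf{(Condorcet loser principle)} A Condorcet loser has a lower score than every other alternative.
\item[(3)] \textbf{(Strong Gehrlein-stability)} If $A$ is dominating, then $\psi(a)>\psi(b)$ for all $a\in A$ and $b\notin A$.
\end{itemize}

\textbf{Proof} In (3), if $b\succeq w$ then $w\notin A$, so $a\succ w$. Hence $a$ covers $b$, and Lemma 1 applies. Statements (1) and (2) are the cases $|A|=1$ and $|A|=m-1$. Q.E.D.

\medskip
\textbf{Remark 1} These proofs use only two facts about $D$: it is determined by the input relation in a neutral way, and it contains every covered alternative. Both theorems therefore hold for any choice of $D$ with these two features. In particular, they do not need k2 or k3, although Hou's proof of strong Gehrlein-stability uses k3.

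\subsection{Dichotomous preferences}

Suppose that each voter approves a set of alternatives, prefers these to the rest, and is otherwise indifferent. If $v(x)$ is the number of approvals of $x$, then $g(x,y)=v(x)-v(y)$. The majority relation is thus the ordering by approvals (its transitivity goes back to Inada, 1964). By Corollary 1, the method agrees on this domain with both majority voting and approval voting. All the properties above hold here as well. For ND, use a ballot that approves one alternative in place of the linear ordering. This recovers Corollary 4 of Hou (2024).

\section{Relationships to other methods}

\subsection{The uncovered set and the Smith set}

\textbf{Proposition 1} For any complete relation, every DSR winner is uncovered and lies in the Smith set, that is, the smallest dominating set.

\textbf{Proof} A covered alternative is outscored by Lemma 1, and an alternative outside a dominating set is outscored by Theorem 2(3). Q.E.D.

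\medskip
In a tournament, our covering relation is Miller's, and the Smith set equals the top cycle and the Schwartz set (see Brandt et al., 2009). So Proposition 1 contains the inclusions in Section 6.2 of Hou (2024).

\subsection{The Copeland method}

In this subsection the input is a tournament. The Copeland score of $x$ is $d(x)=|X_x^{\prec}|$, and the Copeland winners are the alternatives that maximize it.

For $x\succeq z$, let $s_z(x)$ be the number of members of $\{z\}\cup X_z^{\prec}$ that $x$ beats. This equals $score_z(x)$ when $z\in D$. We have $s_x(x)=d(x)$. The sum of $s_z(x)$ over $z\in X_x^{\prec}$ counts each member of $X_x^{\prec}$ once and each pair of members once, so it equals $d(x)+\binom{d(x)}{2}$. Therefore
$$\psi(x)=F(d(x))-\sum_{z\notin D,\ x\succeq z}s_z(x),\qquad\mbox{where }F(d)=\tfrac12 d(d+3).\eqno(3)$$

\textbf{Proposition 2} (Hou, 2024, Proposition 7) In a tournament with $m\leq4$, every DSR winner is a Copeland winner.

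\textbf{Proof} A Condorcet winner is the only winner of both methods. If there is none, the Copeland scores are $(1,1,1)$, $(2,2,2,0)$ or $(2,2,1,1)$. The first case is trivial, and the second follows from Theorem 2(2). In the third, let $a\succ b$ be the alternatives of Copeland score $2$, and $c\succ e$ the other two. Then $b$ beats both $c$ and $e$, and $a$ beats one of them, so $b\in D$ by k3. Also $b$ covers $c$, so $c\in D$. Hence $\psi(b)\geq s_b(b)+s_c(b)=4$, whereas $\psi(c),\psi(e)\leq F(1)=2$ by (3). Q.E.D.

\medskip
Hou conjectured that the inclusion holds in larger tournaments too. It fails for seven or more alternatives.

\medskip
\textbf{Proposition 3} For every $m\geq7$, some tournament on $m$ alternatives has a DSR winner that is not a Copeland winner. For every $m\geq8$, the two winner sets can be disjoint.

\textbf{Proof} Take any tournament on a set $C$ of $t=m-6\geq1$ alternatives, and add six alternatives $x,u,a,b,p,q$ as follows.
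\begin{center}
\begin{tabular}{cll}
\toprule
alternative & beats & Copeland score\\
\midrule
$x$ & $a,b,p,q$ and all of $C$ & $t+4$\\
$u$ & $x,p,q$ and all of $C$ & $t+3$\\
$a$ & $u,b$ and all of $C$ & $t+2$\\
$b$ & $u,p$ and all of $C$ & $t+2$\\
$p$ & $a,q$ & $2$\\
$q$ & $a,b$ & $2$\\
$c\in C$ & $p,q$ and those it beats within $C$ & at most $t+1$\\
\bottomrule
\end{tabular}
\end{center}
The only Copeland winner is $x$. We claim that $D=X\setminus\{a,b\}$.
\begin{itemize}
\item The alternatives $p$, $q$ and all members of $C$ are covered by $x$, so they lie in $D$.
\item Both $x$ and $u$ satisfy k3, because every member of $X_x^{\succeq}=\{x,u\}$ and of $X_u^{\succeq}=\{u,a,b\}$ beats the members of $C$.
\item Neither $a$ nor $b$ satisfies k1. Conditions k2 and k3 fail because $p$ beats $a$ and loses to all of $X_a^{\prec}$, while $q$ beats $b$ and loses to all of $X_b^{\prec}$. For k4, note that $a$ and $b$ are the only alternatives that beat $u$. So k4 could hold for one of them only by means of the other. But $b$ loses to $a$, and $a$ loses to $p\in X_b^{\prec}$.
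\end{itemize}
Now $u$ loses to $a$ and $b$, while $x$ beats both and $s_a(x)=s_b(x)=t+2$. By (3),
$$\psi(u)=F(t+3),\qquad \psi(x)=F(t+4)-2(t+2)=F(t+3)-(t-1),$$
and every other score is at most $F(t+2)<F(t+3)$. So $u$ is a DSR winner, and it is the only one when $t\geq2$. Q.E.D.

\section{Conclusion}

Our findings on the DSR-scoring method are as follows.
\begin{itemize}
\item[(1)] Hou's two main theorems follow from neutrality and one fact, that an alternative outscores those it covers. This fact can be read term by term from formula (2).
\item[(2)] The same fact shows that the method returns any ordering it is given, that it agrees with approval voting on dichotomous profiles, and that its winners are uncovered and lie in the Smith set even when there are ties.
\item[(3)] In tournaments, DSR winners are Copeland winners for $m\leq4$, but need not be for any $m\geq7$. Hou states without proof that the inclusion holds for $m=5$. We have not treated the cases $m=5$ and $m=6$.
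\end{itemize}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Arrow, K. J. (1963). \textit{Social Choice and Individual Values}, 2nd edition. Wiley.
\item Brandt, F., Fischer, F., and Harrenstein, P. (2009). The computational complexity of choice sets. \textit{Mathematical Logic Quarterly}, 55, 444--459.
\item Brandt, F., Geist, C., and Harrenstein, P. (2016). A note on the McKelvey uncovered set and Pareto optimality. \textit{Social Choice and Welfare}, 46, 81--91.
\item Duggan, J. (2013). Uncovered sets. \textit{Social Choice and Welfare}, 41, 489--535.
\item Fishburn, P. C. (1977). Condorcet social choice functions. \textit{SIAM Journal on Applied Mathematics}, 33, 469--489.
\item Hou, F. (2024). A new social welfare function with a number of desirable properties. arXiv preprint, March 2024.
\item Inada, K. (1964). A note on the simple majority decision rule. \textit{Econometrica}, 32, 525--531.
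\item McKelvey, R. D. (1986). Covering, dominance, and institution-free properties of social choice. \textit{American Journal of Political Science}, 30, 283--314.
\item Miller, N. R. (1980). A new solution set for tournaments and majority voting. \textit{American Journal of Political Science}, 24, 68--96.
\item Moulin, H. (1986). Choosing from a tournament. \textit{Social Choice and Welfare}, 3, 271--291.
\end{list}}

\end{document}
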